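# The Squared Width Is Necessary for Batched Combinatorial Pure Exploration of Dueling Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In combinatorial pure exploration for dueling bandits (CPE-DB), a learner compares pairs of candidates for a position and must identify the best candidate-position matching. Chen, Du, Huang and Zhao (2020) find the Borda winner with $\tilde O(W^2H^B)$ duels, where $W$ is the width of the graph and $H^B$ is the sum of the inverse squared gaps. They ask whether the dependence on $W$ is tight. We answer this question for learners that work in batches. For every $\eta>0$, we construct graphs of size polynomial in $W$ on which every algorithm with at most $W^{c(\eta)}$ batches needs $W^{2-\eta}H^B$ duels. Logarithmically many batches suffice to attain $\tilde O(W^2H^B)$, so the exponent $2$ is exact in this regime. On the same instances, $\tilde O(W^{\eta})$ batches reduce the cost to $\tilde O(W^{1+\eta}H^B)$. The lower bound also holds for the Condorcet winner. We do not determine the worst-case exponent for fully sequential learners.

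## 1. Introduction

Pure exploration in multi-armed bandits asks for the best option at a given confidence, using few samples (Even-Dar et al., 2006). In the combinatorial version (Chen et al., 2014), the options are feasible sets of arms. Chen et al. (2020) introduced a version with relative feedback, called CPE-DB. Its options are matchings of candidates to positions, and a sample is a duel between two candidates for one position.

For the Borda winner, they prove an upper bound $\tilde O(W^2H^B)$ and, on a subclass of instances, a lower bound $\Omega(H^B\ln(1/\delta))$. The width $W$ is the length of the longest alternating path or cycle on which two matchings differ. They leave the tightness of this factor open.

The two powers of $W$ have different sources. The first pays for adding up noise along one alternating cycle, and is known to be necessary (Chen et al., 2017). The second pays for controlling exponentially many cycles at once. It is not clear that matchings require it. Their alternating cycles overlap heavily, and a learner can often discard a long cycle after inspecting a few of its edges.

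We show that the second power is necessary unless the learner adapts polynomially many times. Batches are natural in this problem, since surveys and tournaments are run in waves. Our contributions are as follows.

1. For the Borda winner, we prove that $W^{2-\eta}H^B$ duels are necessary with up to $W^{c(\eta)}$ batches (Theorem 3 and Corollary 1). Batch sizes may be chosen adaptively, and the learner only has to succeed on an explicit class of instances. The graphs have $W^{O(1)}$ edges, so logarithmic factors cannot account for the bound.
2. We give two complementary algorithms. On every graph, logarithmically many batches attain $\tilde O(W^2H^B)$ (Theorem 1). On the hard instances, $\tilde O(W^\eta)$ batches attain $\tilde O(W^{1+\eta}H^B)$ (Theorem 2). Thus polynomial adaptivity saves almost a full factor of $W$ there.
3. For the Condorcet winner, we show that batched learners must pay the verification hardness $H^C_{\rm ver}$ of Chen et al. (2020), up to a factor $W^\eta$ (Theorem 4).

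### 1.1 Related Works

**Combinatorial pure exploration.** The squared width first appears in Chen et al. (2014). The strongest published dependence on $W$ that we know in a lower bound for matchings is linear. It comes from a single even cycle with Gaussian rewards (Chen et al., 2017). That paper also proves that a further union-bound factor is necessary for set systems resembling Nisan–Wigderson designs, which are not families of matchings. Cao and Krishnamurthy (2019) and Katz-Samuels et al. (2020) refine the upper bounds. The latter also prove a Gaussian-width lower bound for the maximum likelihood rule under non-adaptive sampling. Our lower bound allows any decision rule and polynomially many batches.

**Limited adaptivity.** Agarwal et al. (2017), Tao et al. (2019), and Tuynman and Degenne (2025) relate samples to batches in pure exploration. The numbers of batches they prove necessary are at most logarithmic in the instance parameters. Maiti et al. (2026) study the power of adaptivity for approximate best-arm identification in linear bandits.

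**Techniques.** One level of our construction is a gapped OR of ANDs. See Hellerstein et al. (2022) for adaptivity gaps of read-once formulas. Recursive amplification of query hardness appears in Andoni et al. (2010). Bounding a divergence linearly in the expected query cost is in the spirit of Ben-David and Blais (2020), and Lemma 5 is a form of soft covering (Wyner, 1975). Theorem 2 uses randomized multilevel estimation (Giles, 2008; Rhee and Glynn, 2015) and two-stage selection as in Agarwal et al. (2017). The step we believe to be new is an induction that measures cost by a quasi-norm of the expected batch sizes.

## 2. Problem Formulation

We use the model of Chen et al. (2020). A bipartite graph $G(C,S,E)$ joins candidates $C$ to $\ell$ positions $S$, and $m=|E|$. The set $\mathcal M$ consists of the matchings that cover every position. We write $s(e)$ for the position of edge $e$, and $e(M,s)$ for the edge of $M$ at position $s$.

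Two edges $e,e'$ at the same position can duel. Edge $e$ wins with an unknown probability $p_{e,e'}=1-p_{e',e}$, independently of other duels. These probabilities form the preference matrix $P$. The preference between matchings is
$$f(M,M')=\frac1\ell\sum_{s\in S}p_{e(M,s),e(M',s)}.$$
The width $W$ is the largest number of edges in a connected component of $M\cup M'$, over distinct $M,M'\in\mathcal M$.

**Borda winner.** The Borda winner $M_*$ maximizes the average of $f(M,M')$ over $M'\in\mathcal M$, and is assumed unique. Equivalently, it maximizes $w(M)=\sum_{e\in M}w(e)$, where
$$w(e)=\frac1{|\mathcal M|}\sum_{M'\in\mathcal M}p_{e,e(M',s(e))}.$$
One duel against the corresponding edge of a uniformly random matching gives an unbiased sample of $w(e)$. The gaps and the hardness are
$$\Delta^B_e=w(M_*)-\max_{M:\,e\in M\triangle M_*}w(M),\qquad H^B=\sum_{e\in E}(\Delta^B_e)^{-2}.$$
The maximum of an empty set is $-\infty$, and $\Delta^B_{\min}=\min_e\Delta^B_e$.

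**Condorcet winner.** A Condorcet winner is a matching $M_*$ with $f(M_*,M)>1/2$ for every other $M\in\mathcal M$.

**Batches.** In each batch, the learner chooses a multiset of duels based on earlier outcomes and private randomness, and then sees all their outcomes. An algorithm is *$\delta$-correct on $G$* if it returns the Borda winner with probability at least $1-\delta$ for every preference matrix on $G$ with a unique Borda winner.

## 3. Batched Exploration for Borda Winner

We first describe the hard instances. We then give the two algorithms, and finally the lower bound. All proofs are in Appendix B.

### 3.1 Reduction from Path Selection

Fix integers $A\ge100$ and $D\ge1$, and a number $\gamma\in(0,1/10]$. Put
$$b=\lceil18\ln A\rceil,\qquad \alpha=5\ln^2A,\qquad L=b^D,\qquad N=(Ab)^D,\qquad J=N^4.$$

**Definition 1 (Networks).** The directed network $\mathcal N_0$ is a single arc from a source to a sink. The network $\mathcal N_{k+1}$ consists of $A$ *lanes* in parallel. Each lane consists of $b$ copies of $\mathcal N_k$ in series, called *children*.

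Thus $\mathcal N_D$ has $N$ arcs, and each of its source-sink paths has $L$ arcs. Take $J$ copies of $\mathcal N_D$, called *blocks*, and merge all their sources and sinks into one vertex $o$.

The graph $G$ is built from this digraph. Each vertex $v$ gives a position $s_v$, a candidate $c_v$, and an *idle edge* $(c_v,s_v)$. Each arc $u\to v$ gives the edge $(c_v,s_u)$, which we identify with the arc.

**Definition 2 (Deficiency).** Suppose each arc carries a bit. A copy of $\mathcal N_0$ is *deficient* if its bit is $0$. A copy of $\mathcal N_{k+1}$ is *deficient* if each of its lanes has at least $b/4$ deficient children.

**Definition 3 (Hard class).** Choose a block and a source-sink path $\pi_*$ in it. Choose bits so that $\pi_*$ carries only ones and all other blocks are deficient. Set $\mu_e=0$ on idle edges, and on arcs set
$$\mu_e=\gamma\cdot\mathrm{bit}(e)+\frac{\gamma}{N}\mathbb 1\{e\in\pi_*\}.$$
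The class $\mathcal I$ consists of all preference matrices $p_{e,e'}=\frac12+\mu_e-\mu_{e'}$ obtained in this way.

The bonus $\gamma/N$ only breaks ties. Write $T_0=JN/\gamma^2$ and $H=\max_{P\in\mathcal I}H^B(P)$.

**Lemma 1.** The set $\mathcal M$ consists of the all-idle matching $M_\emptyset$ and one matching $M_\pi$ for each source-sink path $\pi$ of each block. Moreover, $m\le2JN$ and $2L\le W\le4L$. For every $P\in\mathcal I$, the matching $M_{\pi_*}$ is both the Borda winner and the Condorcet winner, $\Delta^B_{\min}\ge\gamma/N$, and
$$\frac{T_0}{4L^2}\le H^B\le\frac{4\cdot16^D\,T_0}{L^2}.\tag{1}$$

### 3.2 Algorithm with Logarithmically Many Batches

Algorithm 1 is a routine batched form of the accept-reject method of Chen et al. (2014). It works on any bipartite graph. It maintains a set of *decided* edges, each marked as included or excluded. Initially these are the edges on which all matchings agree.

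> **Algorithm 1.** For $r=1,2,\dots$, until every edge is decided:
>
> 1. Put $\varepsilon_r=2^{-r}$. In one batch, take $\lceil2\varepsilon_r^{-2}\ln(4mr^2/\delta)\rceil$ samples of $w(e)$ for each undecided $e$. Let $\hat w(e)$ be their mean, and put $\hat w=0$ on decided edges.
> 2. Let $\mathcal M_r$ be the set of matchings consistent with the decisions. For each undecided $e$, let $\mathrm{In}(e)$ and $\mathrm{Ex}(e)$ be the maxima of $\hat w$ over the members of $\mathcal M_r$ that contain $e$ and avoid $e$, respectively.
> 3. Whenever $|\mathrm{In}(e)-\mathrm{Ex}(e)|>W\varepsilon_r$, decide $e$ in favor of the larger value.
>
> Return the included edges.

**Theorem 1.** Let $\bar r=\log_2(4W/\Delta^B_{\min})$. On any graph, with probability at least $1-\delta$, Algorithm 1 returns the Borda winner using at most $\bar r$ batches and $O\big(W^2H^B\ln(m\bar r/\delta)\big)$ duels.

### 3.3 Algorithm with Polynomially Many Batches

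On the graph of Section 3.1, a learner can do much better by estimating the value of each block recursively. It subsamples the children of a lane, and it screens the lanes before examining the promising ones. Screening doubles the number of batches at each level.

**Theorem 2.** There are an absolute constant $C_0$ and a $\delta$-correct algorithm on the graph $G$ of Section 3.1 with the following guarantee. For every $P\in\mathcal I$, with probability at least $1-\delta$, it uses $O(2^D\ln(N/\gamma))$ batches and
$$O\Big((C_0\ln^4b)^D\;WH^B\,\ln\frac N{\gamma\delta}\Big)$$
duels.

### 3.4 Lower Bound

Our main result shows that an exponential dependence of the number of batches on $D$ is needed for such a saving.

**Theorem 3 (Borda lower bound).** Let $R\ge1$. Suppose that, for every $P\in\mathcal I$, an algorithm returns the Borda winner with probability at least $0.9$, using at most $R$ batches and at most $T$ duels in expectation. Then
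$$T\ \ge\ \frac{W^2H}{10^6\cdot4864^D\,(20R)^{\alpha}}.$$

Each level loses an absolute constant, while it multiplies $L$ by $b$. Taking $A$ large gives the following.

**Corollary 1.** For every $\eta>0$ there are $A$ and $c>0$ such that, for all sufficiently large $D$ and all $\gamma\in(0,1/10]$, we have $m\le W^{O(1)}$ and:

- (a) Every algorithm that succeeds with probability $0.9$ and uses at most $W^c$ expected batches throughout $\mathcal I$ needs $W^{2-\eta}H$ expected duels on some member of $\mathcal I$.
- (b) Some $\delta$-correct algorithm uses $O(W^\eta\ln(W/\gamma))$ batches and $O\big(W^{1+\eta}H\ln\frac{W}{\gamma\delta}\big)$ duels on each member of $\mathcal I$, with probability at least $1-\delta$.

The implied constants depend only on $\eta$.

For fixed $\gamma$, Algorithm 1 needs only $O(\ln W)$ batches on $\mathcal I$. So the optimal width exponent stays within $\eta$ of $2$ as the number of batches grows from logarithmic to $W^c$.

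The idea of the proof is as follows. A single batch must inspect about $\ln A$ children per lane to detect an all-ones lane among random ones. To save this factor, the learner must first learn about some children and then act on what it learned. A learner could try to overlap these two stages across levels. To rule this out, we charge a vector $x$ of expected batch sizes the cost $(\sum_tx_t^{1/\alpha})^\alpha$. Until a tiny fraction of this cost is spent, the learner knows almost nothing about which lane is special. After that, the concavity of the cost prevents it from raising the share of the special lane above $O(1/A)$.

## 4. Batched Exploration for Condorcet Winner

Let $M_*$ be the Condorcet winner, and let $d(M)$ be the number of positions at which $M$ differs from it. Put $g(M)=\ell\,(\frac12-f(M,M_*))$, and define
$$H^C_{\rm ver}=\sum_{e\notin M_*}\ \max_{M\ni e}\frac{d(M)^2}{g(M)^2},\qquad H^C_{\rm low}=\sum_{e\notin M_*}\ \max_{M\ni e}\frac1{g(M)^2}.$$
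The first quantity governs the verification term in the upper bound of Chen et al. (2020, Theorem 5). The second appears in their lower bound for a subclass (Theorem 6). In the worst case, batched learners must pay almost all of the larger one, even at constant confidence.

**Theorem 4 (Condorcet lower bound).** Take the parameters of Corollary 1. Suppose that, throughout $\mathcal I$, an algorithm returns the Condorcet winner with probability at least $0.9$ using at most $W^c$ expected batches. Then on some $P\in\mathcal I$ its expected number of duels is at least
$$\max\{W^{-\eta}H^C_{\rm ver},\ W^{2-\eta}H^C_{\rm low}\}.$$

The proof is in Appendix C. All preferences in $\mathcal I$ are transitive, so this cost does not come from preference cycles.

## 5. Conclusion and Future Work

The squared width in the Borda bound of Chen et al. (2020) cannot be replaced by any smaller power for algorithms with subpolynomially many batches. On our instances, polynomially many batches remove almost one of the two powers.

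Two questions remain. The exponent $c(\eta)$ is very small, and we do not know the exact trade-off between batches and duels. Also, Theorem 2 concerns only our graphs, so it does not determine the best width exponent for fully sequential algorithms on all bipartite graphs.

# Appendix

## A. Preliminaries

**A quasi-norm.** For a nonnegative vector $x=(x_1,\dots,x_r)$, put
$$\|x\|=\Big(\sum_tx_t^{1/\alpha}\Big)^{\alpha}.$$
This function is monotone and homogeneous. Since $\alpha\ge1$, the reverse Minkowski inequality gives $\|x\|+\|y\|\le\|x+y\|$. Also $\sum_tx_t\le\|x\|\le r^\alpha\sum_tx_t$.

**Divergences.** We use Pinsker's inequality, the chain rule for KL divergence, and the bound $\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q))\le(p-q)^2/(q(1-q))$.

Let $\mathbb P_0,\mathbb P_1$ be probability measures with likelihood ratio $Z=d\mathbb P_1/d\mathbb P_0$. Put $u=(Z-1)/(Z+1)\in[-1,1]$. Their normalized triangular discrimination is
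$$\Phi=\frac12\,\mathbb E_0\frac{(Z-1)^2}{Z+1}.$$
Under the equal mixture of the two measures, $u$ has mean $0$, absolute mean $\mathrm{TV}(\mathbb P_0,\mathbb P_1)$, and second moment $\Phi$. The density of $\mathbb P_1$ with respect to this mixture is $1+u$. Hence
$$\Phi=\mathbb E_1u,\qquad \mathrm{TV}(\mathbb P_0,\mathbb P_1)^2\le\Phi.\tag{2}$$

Let $h(z)=z\ln z-z+1$, so that $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)=\mathbb E_0h(Z)$. Taylor's formula gives
$$h(z)=(z-1)^2\int_0^1\frac{1-s}{1+s(z-1)}\,ds.$$
The denominator is at most $1+z$, so $\Phi\le\mathrm{KL}(\mathbb P_1\|\mathbb P_0)$. We also have
$$\frac{(z-1)^2}{A+z}\le\frac{h(z)}{\ln A-1}\qquad(z>0).\tag{3}$$
For $z\ge A$, this follows from $h(z)\ge(z-1)(\ln A-1)$. For $z\le A$, the integral above is decreasing in $z$, so it is at least $h(A)/(A-1)^2\ge(\ln A-1)/A$.

## B. Omitted Proofs in Section 3

### B.1 Proof of Lemma 1

The digraph has no loops or parallel arcs. Perfect matchings of $G$ correspond to families of vertex-disjoint directed cycles, with idle edges at the uncovered vertices. Every directed cycle passes through $o$ and is a source-sink path of one block. This gives the description of $\mathcal M$.

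A block has $N$ arcs and at most $N-1$ inner vertices, so $m\le2JN$. Two matchings differ at no more than $2L$ positions, so $W\le4L$. The union $M_\pi\cup M_\emptyset$ contains a cycle with $2L$ edges, so $W\ge2L$.

For $P\in\mathcal I$, the definitions give
$$w(M)-w(M')=\mu(M)-\mu(M')=\ell\big(f(M,M')-\tfrac12\big).\tag{4}$$
Every matching other than $M_{\pi_*}$ misses an arc of $\pi_*$ and loses at least $\gamma/N$ in weight. So $M_{\pi_*}$ is the winner in both senses. No edge lies in all matchings or in none, so all gaps lie in $[\gamma/N,2\gamma L]$. Summing over the $JN$ arcs gives the lower bound in (1).

By induction, every source-sink path in a deficient copy of $\mathcal N_k$ has at least $(b/4)^k$ zero bits. Let $e$ be an arc of a deficient block, or the idle edge of one of its inner vertices. A matching that disagrees with $M_{\pi_*}$ on $e$ is a path in that block. Hence $\Delta^B_e\ge\gamma L4^{-D}$. At most $2N$ other edges remain, so
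$$H^B\le\frac{2JN\,16^D}{\gamma^2L^2}+\frac{2N^3}{\gamma^2}\le\frac{4\cdot16^D\,T_0}{L^2},$$
using $J=N^4$ and $L\le N$. ∎

### B.2 Proof of Theorem 1

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every estimate in every batch $r$ has error at most $\varepsilon_r$. We work on this event and suppose inductively that $M_*\in\mathcal M_r$.

Let $M\in\mathcal M_r$ disagree with $M_*$ on $e$. Let $X$ be the component of $M\triangle M_*$ that contains $e$. It consists of at most $W$ edges, all undecided. Both $M\triangle X$ and $M_*\triangle X$ lie in $\mathcal M_r$, and
$$w(M\triangle X)-w(M)=w(M_*)-w(M_*\triangle X)\ge\Delta^B_e.\tag{5}$$
Therefore $\hat w(M\triangle X)\ge\hat w(M)+\Delta^B_e-W\varepsilon_r$, and $M\triangle X$ agrees with $M_*$ on $e$.

So among $\mathrm{In}(e)$ and $\mathrm{Ex}(e)$, the correct value minus the incorrect one is at least $\Delta^B_e-W\varepsilon_r$. No wrong decision is made, and $e$ is decided once $\Delta^B_e>2W\varepsilon_r$.

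Equation (5) also shows that finite gaps are at most $W$. Thus the last batch $r$ that samples $e$ satisfies $2^r\le4W/\Delta^B_e$. Summing a geometric series, edge $e$ costs $O(W^2(\Delta^B_e)^{-2}\ln(m\bar r/\delta))$ duels. ∎

The same bound per undecided edge holds if the algorithm starts with additional correct decisions.

### B.3 Proof of Theorem 2

Consider any preference matrix on $G$. Define the *gain* of an arc $e$ as $w(e)$ minus the reward of the idle edge at the same position. Then $w(M_\pi)-w(M_\emptyset)$ is the total gain of $\pi$. The *value* of a network or lane is the largest gain of a path through it. Values add in series and are maximized in parallel.

Call a quantity *$(Q,r)$-estimable* if, for every $\varepsilon>0$, it can be estimated within $\varepsilon$ with probability at least $3/4$, using at most $r$ batches and $Q/\varepsilon^2$ duels. A median of parallel runs reduces the failure probability to $\delta'\le1/4$, at a factor $O(\ln(1/\delta'))$ in duels. The gain of an arc is $(O(1),1)$-estimable; for $\varepsilon\ge1$, return $0$.

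**Lemma 2.** A sum of $b$ quantities that are $(Q,r)$-estimable is $(O(b^2\ln^3b)\,Q,\ r)$-estimable. A maximum of $A$ such quantities is $(O(A\ln b)\,Q,\ 2r)$-estimable.

*Proof.* It suffices to obtain error $O(\varepsilon)$ and rescale.

For the sum, put $q=\lceil\log_2b\rceil$. For $i\le b$ and $0\le j\le q$, let $Y_{ij}$ estimate the $i$-th term within $2^{-j}\varepsilon$, with failure probability $1/(20b(q+1))$. Draw independent Bernoulli variables $\xi_{ij}$ with means $\sigma_j=\min\{1,bq4^{-j}\}$. Return
$$\sum_iY_{i0}+\sum_i\sum_{j=1}^q\frac{\xi_{ij}}{\sigma_j}(Y_{ij}-Y_{i,j-1}).$$
Only the estimates needed for this expression are computed, all in parallel.

For the analysis, imagine that all $Y_{ij}$ are generated. They are all accurate with probability at least $19/20$. Given accurate values, the output has mean $\sum_iY_{iq}$, which is within $\varepsilon$ of the true sum. Its variance is at most
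$$\sum_{j:\,\sigma_j<1}\frac{9b\,4^{-j}\varepsilon^2}{\sigma_j}\le9\varepsilon^2.$$
By Chebyshev's inequality, its error then exceeds $16\varepsilon$ with probability at most $1/25$.

The expected budget of the required estimates is
$$O\Big(b+\sum_jb\,\sigma_j4^j\Big)\frac{Q\ln b}{\varepsilon^2}=O(b^2\ln^3b)\frac Q{\varepsilon^2}.$$
This budget is known once the $\xi_{ij}$ are drawn. Give up if it exceeds $20$ times its mean. The total failure probability is below $1/4$.

For the maximum, first estimate every term within $\varepsilon$, with failure probability $1/(20\ln A)$. Keep the $\lceil A/\ln A\rceil$ terms with the largest estimates. Estimate these again within $\varepsilon$, with failure probability $1/(20A)$, and return the largest new estimate. The cost is $O(A\ln\ln A)\,Q/\varepsilon^2$, and $\ln\ln A\le\ln b$.

With probability at least $17/20$, three events hold together: the first estimate of a fixed maximizer is accurate, fewer than $A/\ln A$ first estimates are inaccurate, and all second estimates are accurate. Then either the maximizer is kept, or some kept term has an accurate first estimate at least as large as the maximizer's. In both cases a kept term is within $2\varepsilon$ of the maximum. The output has error at most $3\varepsilon$. ∎

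By Lemma 2, the value of a block is $(Q_D,2^D)$-estimable, where $Q_D=(C_1\ln^4b)^DNL$ for an absolute constant $C_1$.

The algorithm runs successive elimination on $J+1$ options: the blocks, and $M_\emptyset$ with known value $0$. In phase $r$ it estimates all surviving blocks in parallel, each within $L2^{-r}$ and with failure probability $\delta/(4Jr^2)$. It discards options whose estimate is more than $2L2^{-r}$ below the largest.

If only $M_\emptyset$ remains, the algorithm returns it. If only one block remains, it excludes the arcs of the other blocks and includes the idle edges of their inner vertices. It then runs Algorithm 1 with confidence parameter $\delta/2$.

With probability at least $1-\delta/2$, all block estimates are accurate. On this event, the option containing the winner is never discarded, and every other option eventually is. Hence the algorithm is $\delta$-correct.

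For $P\in\mathcal I$, every wrong option trails by at least $\gamma L4^{-D}$. Elimination therefore ends in a phase with $2^r\le8\cdot4^D/\gamma$. Apart from a factor $O(\ln\frac N{\gamma\delta})$, it costs
$$\frac{JQ_D16^D}{\gamma^2L^2}=(16C_1\ln^4b)^D\,\frac{T_0}L.$$
The final stage has at most $2N$ undecided edges, each with gap at least $\gamma/N$. Apart from the same factor, it costs $O(L^2N^3/\gamma^2)=O(T_0/L)$, since $L^3\le N^2$. Lemma 1 gives $T_0/L\le2WH^B$, which proves the bound on duels. There are $O(\ln(N/\gamma))$ phases of $2^D$ batches each, followed by $O(\ln(N/\gamma))$ batches. ∎

### B.4 Proof of Theorem 3

We define two distributions on the bits of one block, bound how well they can be distinguished, and then reduce this test to finding the winner.

**The two distributions.** We define $\mathcal D^k_0$ and $\mathcal D^k_1$ on the bits of $\mathcal N_k$, and call the subscript the *label*. For $k=0$, the bit equals the label. For $\mathcal N_{k+1}$, first assign labels to the children:

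- Under label $0$, all children receive independent uniform labels.
- Under label $1$, a lane $a_*$ is chosen uniformly. Its children receive label $1$, and all other children receive independent uniform labels.

Then fill the children independently according to their labels.

**Lemma 3.** A sample from $\mathcal D^k_1$ always has an all-ones source-sink path. A sample from $\mathcal D^k_0$ is deficient with probability at least $1-1/A$.

*Proof.* Both claims hold for $k=0$. The first follows inductively by using lane $a_*$. For the second, the children are independently deficient with probability at least $\frac12(1-1/A)\ge0.49$. By Hoeffding's inequality, a lane has fewer than $b/4$ deficient children with probability at most $e^{-2(0.24)^2b}\le A^{-2}$. Take a union bound over the lanes. ∎

**Strategies.** A *probe* of arc $e$ returns an independent Bernoulli variable with mean $\frac12+2\gamma\,\mathrm{bit}(e)$. A *strategy* $\Sigma$ is a randomized procedure that makes a bounded number of probes in a fixed number of batches, some possibly empty. Its transcript consists of its random seed and all answers.

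Let $\mathbb P_0,\mathbb P_1$ be the laws of the transcript under the two labels, and let $\Phi(\Sigma)$ be their discrimination from Appendix A. Let $x_t(\Sigma)$ be the expected number of probes in batch $t$ **under label $1$**.

**Proposition 1.** Every strategy on $\mathcal N_k$ satisfies
$$\Phi(\Sigma)\le\kappa_k\|x(\Sigma)\|,\qquad\text{where }\ \kappa_k=16\gamma^2\Big(\frac{16}{A\ln A}\Big)^k.$$

For $k=0$, the chain rule gives $\Phi\le\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le16\gamma^2\sum_tx_t\le\kappa_0\|x\|$. We now assume the proposition for $k$ and consider strategies on $\mathcal N_{k+1}$.

Let $\mathbb P^a$ be the law of the transcript given label $1$ and $a_*=a$. Thus $\mathbb P_1=\frac1A\sum_a\mathbb P^a$. Put
$$\Lambda_a=\frac{d\mathbb P^a}{d\mathbb P_0},\qquad I(\Sigma)=\frac1A\sum_a\mathrm{KL}(\mathbb P^a\|\mathbb P_0).$$
Let $y_t(\Sigma)$ be the expected number of probes in batch $t$ that fall in lane $a_*$, under label $1$.

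Consider the $i$-th child of lane $a$. Let $g^0_{a,i}$ and $g^1_{a,i}$ be the likelihoods of the answers recorded in that child, given that its label is $0$ or $1$. The children are independent under label $0$, and also under label $1$ given $a_*$. Given the seed, each probe is determined by earlier answers. So the likelihood of a transcript factors over the children, and
$$\Lambda_a=\prod_{i=1}^b(1+u_{a,i}),\qquad u_{a,i}=\frac{g^1_{a,i}-g^0_{a,i}}{g^1_{a,i}+g^0_{a,i}}.\tag{6}$$

**Lemma 4.** Every strategy on $\mathcal N_{k+1}$ satisfies $I(\Sigma)\le\kappa_k\|y(\Sigma)\|$.

*Proof.* Fix $(a,i)$. Define a strategy on $\mathcal N_k$ that runs $\Sigma$ with the unknown network as child $(a,i)$. It uses its own seed to simulate all other children, with their distribution given label $1$ and $a_*=a$.

When the unknown network has label $1$, the simulated transcript has law $\mathbb P^a$. The likelihood ratio of the new strategy is $g^1_{a,i}/g^0_{a,i}$. By (2) and the induction hypothesis,
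$$\mathbb E^a u_{a,i}\le\kappa_k\|x^{a,i}\|,$$
where $x^{a,i}_t$ is the expected number of probes of this child in batch $t$ under $\mathbb P^a$.

By (6) and $\ln(1+u)\le u$, we get $I\le\frac{\kappa_k}A\sum_{a,i}\|x^{a,i}\|$. Since $y=\frac1A\sum_{a,i}x^{a,i}$, the reverse Minkowski inequality finishes the proof. ∎

**Lemma 5.** Every strategy on $\mathcal N_{k+1}$ satisfies $\Phi(\Sigma)\le2I(\Sigma)/(\ln A-1)$.

*Proof.* Reveal the seed and then the answers one at a time, padding with empty steps to a fixed length. Under $\mathbb P_0$, the running likelihood ratios $\Lambda_a$ and $Z=\frac1A\sum_a\Lambda_a$ are positive martingales that start at $1$. By (6), each step changes at most one $\Lambda_a$.

For $\psi(z)=1/(1+z)$, define
$$\beta(z',z)=\psi(z')-\psi(z)-\psi'(z)(z'-z)=\frac{(z'-z)^2}{(1+z)^2(1+z')}.$$
Every nonnegative martingale $X_0,\dots,X_n$ satisfies
$$\mathbb E\,\beta(X_n,X_0)=\sum_j\mathbb E\,\beta(X_j,X_{j-1}),$$
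because both sides equal $\mathbb E\psi(X_n)-\mathbb E\psi(X_0)$.

In a step that changes $\Lambda_a$, the processes $Z$ and $\Lambda_a/A$ have the same increment. Also $Z\ge\Lambda_a/A$ before and after the step. So the term $\beta$ for $Z$ is at most the term for $\Lambda_a/A$. Summing over the steps gives
$$\Phi=2\,\mathbb E_0\beta(Z,1)\le2\sum_a\mathbb E_0\,\beta\Big(\frac{\Lambda_a}A,\frac1A\Big)\le\frac2A\sum_a\mathbb E_0\frac{(\Lambda_a-1)^2}{A+\Lambda_a}.$$
Now apply (3) and $\mathbb E_0h(\Lambda_a)=\mathrm{KL}(\mathbb P^a\|\mathbb P_0)$. ∎

*Inductive step of Proposition 1.* Let $x=x(\Sigma)$ and $X=\|x\|$. We may assume $X>0$. Let $\tau$ be the least index with
$$\|(x_1,\dots,x_\tau)\|\ge A^{-4}X.$$
The index $\tau$ is deterministic.

Under label $1$, the posterior of $a_*$ is $\rho_a=\Lambda_a/\sum_{a'}\Lambda_{a'}$, which can be computed from the transcript. Let $\Sigma'$ follow $\Sigma$, except that it halts after any batch $t<\tau$ at which $\max_a\rho_a>2/A$. Call this event $\mathcal B$.

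*Step 1: early halting is rare.* Let $\Sigma''$ consist of the first $\tau-1$ batches of $\Sigma'$. For its transcript and final posterior,
$$\mathbb E_1\mathrm{KL}(\rho\,\|\,\mathrm{uniform})=\frac1A\sum_a\mathrm{KL}(\mathbb P^a\|\mathbb P_1)=I(\Sigma'')-\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\kappa_kA^{-4}X.$$
The last step uses Lemma 4, the bound $y_t(\Sigma'')\le x_t$, and the minimality of $\tau$. On $\mathcal B$, Pinsker's inequality gives $\mathrm{KL}(\rho\|\mathrm{uniform})\ge2/A^2$. Hence $2\,\mathbb P_1(\mathcal B)\le\kappa_kX/A^2$.

Outside $\mathcal B$, the strategies $\Sigma$ and $\Sigma'$ have the same transcript and the same likelihood ratio. Since $\Phi=\mathbb E_1u$ and $|u|\le1$,
$$\Phi(\Sigma)\le\Phi(\Sigma')+\kappa_kX/A^2.\tag{7}$$

*Step 2: the special lane receives a small share.* The number $n_{a,t}$ of probes that $\Sigma'$ makes in lane $a$ during batch $t$ is determined before that batch. Therefore $y_t(\Sigma')=\mathbb E_1\sum_a\rho_a n_{a,t}$, where $\rho$ is the posterior before batch $t$. It follows that
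$$y_t(\Sigma')\le\tfrac2Ax_t\quad(t\le\tau),\qquad y_t(\Sigma')\le x_t\quad(t>\tau).$$

Put $\lambda=\ln(A/2)$ and $\theta=\sum_{t\le\tau}(x_t/X)^{1/\alpha}$. By the choice of $\tau$, we have $\theta\ge A^{-4/\alpha}$. Then
$$\|y(\Sigma')\|\le X\big(1-\theta(1-e^{-\lambda/\alpha})\big)^\alpha\le X\exp\big(-\alpha\theta(1-e^{-\lambda/\alpha})\big).$$
Using $1-e^{-s}\ge se^{-s}$ and $\alpha=5\ln^2A$,
$$\alpha\theta(1-e^{-\lambda/\alpha})\ge\lambda A^{-5/\alpha}\ge\lambda\Big(1-\frac1{\ln A}\Big)\ge\lambda-1.$$
Thus $\|y(\Sigma')\|\le2eX/A$.

*Step 3: conclusion.* Apply Lemmas 4 and 5 to $\Sigma'$ and substitute in (7). Since $A\ge100$,
$$\Phi(\Sigma)\le\kappa_kX\Big(\frac{4e}{A(\ln A-1)}+\frac1{A^2}\Big)\le\frac{16\,\kappa_k}{A\ln A}\,X=\kappa_{k+1}X.\qquad∎$$

Since $b\le19\ln A$, we have
$$\kappa_D\le16\gamma^2\,304^D/N.\tag{8}$$

**From duels to probes.** Take an algorithm as in Theorem 3. Stop it, without output, before any batch that would take it beyond $20R$ batches or $20T$ duels. By Markov's inequality, it still succeeds with probability at least $0.8$ throughout $\mathcal I$.

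For general weights $\mu$, let a probe of $e$ have mean $\frac12+2\mu_e$. A duel $(e,e')$ can be simulated by one probe. Toss a fair coin, and return either a probe of $e$ or one minus a probe of $e'$. The result is Bernoulli with mean $\frac12+\mu_e-\mu_{e'}$. This simulation preserves batches.

Put $n=200T/J$, and define a strategy on an unknown copy of $\mathcal N_D$ as follows.

1. Choose $j\in\{1,\dots,J\}$ uniformly and use the unknown network as block $j$.
2. Fill the other blocks independently from $\mathcal D^D_0$ conditioned on deficiency, with weights $\gamma\cdot\mathrm{bit}$.
3. Run the truncated algorithm. If its next batch would bring the number of probes in block $j$ above $n$, stop and answer $1$.
4. Otherwise, answer $1$ exactly when the algorithm returns a path in block $j$.

This strategy uses at most $20R$ batches and $n$ probes of the unknown network. We claim that
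$$n\ge\frac{N}{64\gamma^2\,304^D(20R)^\alpha}.\tag{9}$$
This is immediate if $n>N/\gamma^2$, so assume $n\le N/\gamma^2$.

*Label 0.* Condition on the unknown network being deficient. All blocks are then independent and identically distributed, so $j$ is independent of a full run of the truncated algorithm. In that run, at most $20T/n=J/10$ blocks receive more than $n$ probes, and at most one block contains the output. By Lemma 3,
$$\mathbb P_0(\text{answer }1)\le\frac1{10}+\frac1J+\frac1A\le0.12.$$

*Label 1.* First add the bonus $\gamma/N$ along an all-ones path of the unknown network, chosen by a fixed rule. The simulated instance then belongs to $\mathcal I$, so the answer is $1$ with probability at least $0.8$.

For any fixed bits, the KL divergence between a probe with and without the bonus is at most
$$\frac{(2\gamma/N)^2}{1/4-4\gamma^2}\le\frac{20\gamma^2}{N^2}.$$
By the chain rule and Pinsker's inequality, removing the bonus changes the probability of answering $1$ by at most $\sqrt{10/N}$. This is at most $0.04$, since $N\ge8300$. Hence $\mathbb P_1(\text{answer }1)\ge0.76$.

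So $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\ge1/2$. By (2) and Proposition 1,
$$\tfrac14\le\Phi\le\kappa_D(20R)^\alpha n.$$
Together with (8), this proves (9). Therefore
$$T=\frac{Jn}{200}\ge\frac{T_0}{12800\cdot304^D(20R)^\alpha}.$$
Lemma 1 gives $W^2H\le64\cdot16^D\,T_0$. Since $64\cdot12800<10^6$ and $16\cdot304=4864$, Theorem 3 follows. ∎

### B.5 Proof of Corollary 1

Choose $A$ so large that $4864\le b^{\eta/2}$ and $C_0\ln^4b\le b^\eta$. Put $c=\eta/(4\alpha)$. For this fixed $A$, the number $N$ is a fixed power of $L\le W$. So $m\le2N^5\le W^{O(1)}$.

For (a), apply Theorem 3 with $R=W^c$. We have $4864^D\le W^{\eta/2}$ and $R^\alpha=W^{\eta/4}$. For large $D$, also $10^6\cdot20^\alpha\le W^{\eta/4}$.

For (b), apply Theorem 2. Both $2^D$ and $(C_0\ln^4b)^D$ are at most $W^\eta$. ∎

## C. Omitted Proofs in Section 4

*Proof of Theorem 4.* By Lemma 1, the two winners coincide on $\mathcal I$. Corollary 1(a) therefore gives an instance on which the algorithm uses at least $W^{2-\eta}H$ duels in expectation.

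Let $e\notin M_*$ and $M\ni e$. By (4), $g(M)=\mu(M_*)-\mu(M)\ge\Delta^B_e$. Also $d(M)\le2L\le W$. Summing over $e$ gives $H^C_{\rm low}\le H$ and $H^C_{\rm ver}\le W^2H$, which proves both bounds. ∎
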